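# A Sharp Scaling Rule for Cone-Constrained Fischer–Burmeister Smoothing of Monotone Semidefinite Complementarity Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We minimize the smoothed Fischer–Burmeister merit function of the pair $(X,\lambda F(X)+\nu X)$ over the cone of positive semidefinite $n\times n$ matrices. The smoothing parameter $\mu$ is assumed to satisfy $\mu\to0$ and $(\mu^2+\nu)/\lambda\to0$. For $n\ge3$, limits of stationary points solve the complementarity problem for every continuously differentiable monotone $F$ if and only if $\lambda^2/(\mu+\nu)\to0$. For $n=2$ the exact condition is $\lambda\to0$. Thus the usual weight $\lambda=1$ can fail, whereas $\lambda=\mu$ always works. The rule yields a trust-region-type method with positive semidefinite iterates that finds the least-norm solution of every solvable problem in this class.

## 1. Introduction

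Let $S$ be the space of real symmetric $n\times n$ matrices, with the trace inner product and the Frobenius norm $\|\cdot\|$, and let $S_+$ be its positive semidefinite cone. The semidefinite complementarity problem SDCP($F$) asks for a matrix $X$ with

$$X\succeq0,\qquad F(X)\succeq0,\qquad \langle X,F(X)\rangle=0.\tag{1}$$

Throughout, $F$ is continuously differentiable near $S_+$ and monotone on $S_+$, that is, $\langle X-X',F(X)-F(X')\rangle\ge0$ for $X,X'\succeq0$.

For parameters $p=(\mu,\lambda,\nu)$ with $\mu,\lambda>0$ and $\nu\ge0$, put

$$\begin{gathered}Y_p(X)=\lambda F(X)+\nu X,\\ \Phi_p(X)=X+Y_p(X)-\sqrt{X^2+Y_p(X)^2+2\mu^2I},\qquad H_p=\|\Phi_p\|^2.\end{gathered}\tag{2}$$

This is Kanzow's smoothing [2] of the Fischer–Burmeister function, with a weight $\lambda$ and an optional Tikhonov term. Ji, Wang and Li [1] take $\lambda=1$ and $\nu=0$, decrease $\mu$ to zero, and minimize $H_p$ by a trust-region-type method *subject to $X\succeq0$*. Such a method can only be expected to find stationary points over the cone. We call $X\succeq0$ *$\varepsilon$-stationary* for $H_p$ if

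$$\|\tfrac12\nabla H_p(X)-U\|\le\varepsilon\quad\text{for some }U\succeq0\text{ with }\langle U,X\rangle=0,\tag{3}$$

and *stationary* if this holds with $\varepsilon=0$.

Without the constraint, stationary points of the Fischer–Burmeister merit function solve monotone problems. See [3] for vectors and [4, 5] for matrices and symmetric cones. The Jacobian of the smoothed matrix function is studied in [6]. With the constraint, the closest results we know are those of Fischer [7] and Solodov [8], who give conditions under which stationary points over the nonnegative orthant are solutions. On the orthant, the multiplier can be controlled by a componentwise sign argument. This argument does not carry over to noncommuting matrices. The proof of [1, Theorem 11] treats a stationary point over $S_+$ as an unconstrained one, and Section 4 shows that this inference fails even for strongly monotone affine maps.

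We therefore ask which parameter schedules make stationarity over $S_+$ sufficient. A zero of $\Phi_p$ satisfies $\langle X,F(X)+(\nu/\lambda)X\rangle=n\mu^2/\lambda$. Accordingly, we call a sequence $p_j=(\mu_j,\lambda_j,\nu_j)$ *admissible* if

$$\mu_j\to0,\qquad (\mu_j^2+\nu_j)/\lambda_j\to0.\tag{4}$$

We call it *reliable* if the following holds for every $F$ as above: whenever stationary points $X_j$ of $H_{p_j}$ converge along a subsequence of indices, the limit solves (1).

Our main result, Theorem 8, determines all reliable admissible sequences in every dimension. For example, let $\nu_j=0$ and $\lambda_j=\mu_j^\alpha$ with $\mu_j\to0$, which is admissible exactly when $\alpha<2$. This sequence is always reliable for $n=1$. It is reliable for $n=2$ exactly when $\alpha>0$, and for $n\ge3$ exactly when $\alpha>1/2$. In particular, replacing $F$ by $\mu F$ removes the difficulty, without regularization and without knowledge of a Lipschitz constant.

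Section 2 states an algorithm based on this rule. Section 3 proves sufficiency of the rule and convergence of the algorithm. Section 4 proves necessity, and Section 5 contains closing remarks.

## 2. The Algorithm

Steps (S1)–(S3) below are the trust-region-type iteration of [1]; see also [9]. Tikhonov regularization of Fischer–Burmeister methods appears in [10]. The new ingredient is the weight $\lambda=\mu$.

**Algorithm 1** (weighted trust-region-type method).

(S0) Choose $0<\rho_1<\rho_2<1$, $0<\sigma_1<1<\sigma_2$, $0<c_{\min}\le c_0\le c_{\max}$, $\mu\in(0,1]$, $\delta\in[0,1]$ and $X^0\succeq0$. Set $k=0$. At all times, $p=(\mu,\mu,\mu\delta)$.

(S1) With $J_k=D\Phi_p(X^k)$ and $Q_k(\Delta)=\|\Phi_p(X^k)+J_k\Delta\|^2$, compute the solution $\Delta^k$ of

$$\min\ \tfrac12c_k\|\Delta\|^2+Q_k(\Delta)\quad\text{s.t.}\quad X^k+\Delta\succeq0.\tag{5}$$

(S2) Put $r_k=1$ if $\Delta^k=0$, and otherwise

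$$r_k=\frac{H_p(X^k)-H_p(X^k+\Delta^k)}{H_p(X^k)-Q_k(\Delta^k)}.$$

If $r_k\ge\rho_1$, the iteration is successful and $X^{k+1}=X^k+\Delta^k$. Otherwise $X^{k+1}=X^k$.

(S3) If $r_k<\rho_1$, put $c_{k+1}=\sigma_2c_k$. Otherwise let $c_{k+1}$ be the projection onto $[c_{\min},c_{\max}]$ of $c_k$ if $r_k<\rho_2$, and of $\sigma_1c_k$ if $r_k\ge\rho_2$.

(S4) If $X^{k+1}$ is $\mu^4$-stationary for $H_p$, the current *stage* ends, with *end point* $X^{k+1}$. In that case, do the following in order.

- (a) If $\mu\le\delta^2$ and $\|\Phi_p(X^{k+1})\|\le\mu\delta^2$, output $X^{k+1}$ and halve $\delta$.
- (b) Halve $\mu$.
- (c) If $H_p(0)<H_p(X^{k+1})$ for the new $p$, reset $X^{k+1}=0$.

(S5) Increase $k$ by one and return to (S1).

Write $M\circ M'=(MM'+M'M)/2$. For fixed $p$ and $X\succeq0$, abbreviate $Y=Y_p(X)$ and $\Phi=\Phi_p(X)$, and put

$$C=\sqrt{X^2+Y^2+2\mu^2I},\qquad A=C-X=Y-\Phi,\qquad B=C-Y=X-\Phi.$$

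Since $C\succ0$, there is a unique $Z\in S$ with $C\circ Z=\Phi$. Define

$$G_1=A\circ Z=\Phi-X\circ Z,\qquad G_2=B\circ Z=\Phi-Y\circ Z.\tag{6}$$

Finally, let $N=DY_p(X)$ and let $\ell$ be its operator norm. Monotonicity gives $\langle\Delta,N\Delta\rangle\ge\nu\|\Delta\|^2$ for all $\Delta\in S$, first for $X\succ0$ and then by continuity for $X\succeq0$.

The first two parts of the next lemma follow the standard computations of [4, 6].

**Lemma 2.** *Let $X\succeq0$.*

(i) *We have $A,B\succ0$ and $2A\circ B=\Phi^2+2\mu^2I$. Hence $\langle A,B\rangle=n\mu^2+\frac12\|\Phi\|^2$.*

(ii) *The map $\Phi_p$ is continuously differentiable, $\frac12\nabla H_p(X)=G_1+N^*G_2$, and*

$$\langle G_1,G_2\rangle\ge\tfrac14\|\Phi Z\|^2+\tfrac12\mu^2\|Z\|^2.\tag{7}$$

(iii) *We have $-2I\preceq Z\preceq I$ and $\|G_2\|^2\le6\|\Phi\|^2\le6\|C\|\|\Phi Z\|$.*

*Proof.* (i) Operator monotonicity of the square root gives $C\succ\pm X$ and $C\succ\pm Y$. For the identity, substitute $C=A+B+\Phi$, $X=B+\Phi$ and $Y=A+\Phi$ into $C^2=X^2+Y^2+2\mu^2I$.

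(ii) The square root is smooth on positive definite matrices. Differentiating the equation for $C^2$ gives $C\circ d\Phi=A\circ dX+B\circ dY$. Pairing with $Z$ yields the gradient. Moreover,

$$\langle G_1,G_2\rangle=\tfrac12\operatorname{tr}(AZBZ)+\tfrac12\langle A\circ B,Z^2\rangle.$$

The first term is nonnegative, so (7) follows from (i).

(iii) We have $-2C\preceq\Phi\preceq C$. If $Zv=\zeta v$ with $v\ne0$, then $v^T\Phi v=\zeta v^TCv$, so $\zeta\in[-2,1]$. Next,

$$\|\Phi\|^2=\tfrac12\|CZ\|^2+\tfrac12\operatorname{tr}(CZCZ)\ge\tfrac12\|YZ\|^2,$$

because $C^2\succeq Y^2$. By (6), $\|G_2\|\le(1+\sqrt2)\|\Phi\|$. Finally, $\|\Phi\|^2=\operatorname{tr}(CZ\Phi)\le\|C\|\|\Phi Z\|$. ∎

**Lemma 3.** (i) *If $X\succeq0$ and $X'\succeq\Phi$, then*

$$\langle X-X',Y-\Phi\rangle\le n\mu^2+\tfrac12\|\Phi\|^2.\tag{8}$$

(ii) *Let $Y_p$ be strongly monotone on $S_+$ with modulus $m>0$. If $X\succeq0$ and $\|\Phi_p(X)\|\le t$, then $r=\|X-tI\|$ satisfies*

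$$mr^2\le n\mu^2+\tfrac12t^2+r\bigl(t+\|Y_p(tI)\|\bigr).\tag{9}$$

(iii) *Let $p_j$ be admissible, let $X_j\to\bar X$ in $S_+$, and let $\|\Phi_{p_j}(X_j)\|=o(\min\{1,\lambda_j\})$. Then $\bar X$ solves (1).*

*Proof.* The left side of (8) equals $\langle B,A\rangle-\langle X'-\Phi,A\rangle$, which is at most $\langle A,B\rangle$. Taking $X'=tI$ and using strong monotonicity gives (9). In (iii), we have $B_j\to\bar X$ and $0\prec A_j/\lambda_j\to F(\bar X)$. Also $\langle A_j/\lambda_j,B_j\rangle\to0$ by Lemma 2(i). ∎

Problem (5) is strongly convex and strictly feasible. Comparison with $\Delta=0$ gives

$$H_p(X^k)-Q_k(\Delta^k)\ge\tfrac12c_k\|\Delta^k\|^2.\tag{10}$$

Hence (S2) is well defined, and $H_p(X^k)$ does not increase within a stage. The KKT conditions of (5) are

$$\nabla H_p(X^k)+(c_kI+2J_k^*J_k)\Delta^k=2U^k,\quad U^k\succeq0,\quad\langle U^k,X^k+\Delta^k\rangle=0.\tag{11}$$

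**Lemma 4.** *If a stage does not end, then $\|X^k\|\to\infty$. If $\delta>0$, every stage ends.*

*Proof.* Suppose a stage is infinite and visits a compact set $\mathcal B$ infinitely often.

Consider any subsequence of unsuccessful iterations with $X^k\in\mathcal B$ and $c_k\to\infty$. By (10), $\Delta^k\to0$ and

$$\tfrac12(1-\rho_1)c_k\|\Delta^k\|^2\le H_p(X^k+\Delta^k)-Q_k(\Delta^k)=o(\|\Delta^k\|).$$

Thus $c_k\Delta^k\to0$ along it. If all late iterations were unsuccessful, (11) would then show that their common iterate is stationary, and the stage would end. So infinitely many successful iterations start in $\mathcal B$. Along them, $c_k\|\Delta^k\|^2\to0$ by (10).

If $c_k$ is bounded along a further subsequence, then $c_k\Delta^k\to0$ there. Otherwise $c_k\to\infty$, and for large $k$ iteration $k-1$ was unsuccessful at the same point. The norm of the solution of (5) is nonincreasing in $c_k$, so

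$$c_k\|\Delta^k\|\le\sigma_2c_{k-1}\|\Delta^{k-1}\|\to0.$$

In both cases, (11) and $c_k\ge c_{\min}$ give $\frac12\nabla H_p(X^{k+1})-U^k\to0$ along a subsequence, with $\langle U^k,X^{k+1}\rangle=0$. The stage therefore ends, a contradiction.

If $\delta>0$, the iterates of a stage are bounded by (9) with $m=\mu\delta$. ∎

## 3. Convergence Analysis

At an unconstrained stationary point, pairing the gradient with $G_2$ and using (7) gives $Z=0$. Over the cone, there is an additional term $\langle U,G_2\rangle$, which can be positive. The next lemma bounds it by the *square* of $\|U-G_1\|$, and at a stationary point $U-G_1=N^*G_2$. We write $\|Z\|_2$ for the spectral norm.

**Lemma 5.** *Let $X,U\succeq0$ and $\langle U,X\rangle=0$. Then*

$$\|U\|^2+\|G_1\|^2\le\|U-G_1\|^2,\tag{12}$$

$$\langle U,G_2\rangle=-\operatorname{tr}(Z\Phi U)\le\tfrac12\|Z\|_2\|U-G_1\|^2.\tag{13}$$

*Proof.* We have $XU=0$. By (6), $\langle U,G_1\rangle=\langle U,\Phi\rangle=-\langle U,B\rangle\le0$, which proves (12). Also $BU=-\Phi U$ and $\Phi U=G_1U+\frac12XZU$. Consequently,

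$$\langle U,G_2\rangle=\operatorname{tr}(ZBU)=-\operatorname{tr}(Z\Phi U)=-\operatorname{tr}(ZG_1U)-\tfrac12\langle ZXZ,U\rangle.$$

Since $ZXZ\succeq0$, the right side is at most $\|Z\|_2\|G_1\|\|U\|$. Now apply (12). ∎

**Lemma 6.** *Let $X$ be $\varepsilon$-stationary for $H_p$, and suppose that*

$$\ell^2\le\frac{\mu}{12\|C\|}+\frac\nu2.\tag{14}$$

*Then $\|\Phi\|\le\max\{\varepsilon,(40\|C\|^2\varepsilon)^{1/3}\}$.*

*Proof.* Write $G_1+N^*G_2=U+E$ with $\|E\|\le\varepsilon$, and put $z=\|Z\|_2\le2$. Pair this equation with $G_2$. By (13) and Lemma 2(iii),

$$\begin{aligned}\langle G_1,G_2\rangle+\nu\|G_2\|^2&\le\tfrac12z\|N^*G_2-E\|^2+\varepsilon\|G_2\|\\&\le z\ell^2\|G_2\|^2+2\varepsilon^2+3\varepsilon\|\Phi\|.\end{aligned}$$

On the other hand, (7), the arithmetic–geometric mean inequality and Lemma 2(iii) give

$$\langle G_1,G_2\rangle\ge\tfrac18\|\Phi Z\|^2+\tfrac12\mu z\|\Phi Z\|\ge\frac{\|\Phi\|^4}{8\|C\|^2}+\frac{\mu z}{12\|C\|}\|G_2\|^2.$$

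Since $\nu\ge\nu z/2$, condition (14) absorbs the term $z\ell^2\|G_2\|^2$. We are left with

$$\|\Phi\|^4\le8\|C\|^2(2\varepsilon^2+3\varepsilon\|\Phi\|).$$

If $\|\Phi\|>\varepsilon$, the right side is at most $40\|C\|^2\varepsilon\|\Phi\|$. ∎

In low dimension, no lower bound on $\mu$ or $\nu$ is needed.

**Lemma 7.** *Let $X$ be stationary for $H_p$. If $n=1$, or if $n=2$ and $\ell\le10^{-3}$, then $\Phi=0$.*

*Proof.* Suppose $\Phi\ne0$. Stationarity, Lemma 2 and Lemma 5 give

$$0<\tfrac14\|\Phi Z\|^2\le-\operatorname{tr}(Z\Phi U),\qquad\|U\|^2+\|G_1\|^2\le6\ell^2\|\Phi\|^2.\tag{15}$$

If $X\succ0$, then $U=0$. If $X$ and $Y$ commute, then $Z\Phi=C^{-1}\Phi^2\succeq0$. Both cases contradict (15). This settles $n=1$ and shows that $X$ has rank one when $n=2$.

The relations (15) are invariant under orthogonal similarity and under a common positive scaling of $X,Y,\mu,U$. We may therefore assume

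$$X=\operatorname{diag}(0,a),\qquad U=\operatorname{diag}(u,0),\qquad\Phi_{12}\ge0,\qquad\|\Phi\|=1.$$

Then $u,\|G_1\|\le1/400$. Put

$$b=B_{11}=-\Phi_{11}\in(0,1],\qquad g=-(Z\Phi)_{11}=bZ_{11}-\Phi_{12}Z_{12}.$$

By (15), $g>0$ and $\|\Phi Z\|^2\le4ug$. Since $g\le\|\Phi Z\|$, also $\|\Phi Z\|\le4u$. From $X\circ Z=\Phi-G_1$ we obtain $a|Z_{22}|\le2$ and $a(Z\Phi)_{22}=\langle\Phi,X\circ Z\rangle\ge\frac12$. Hence

$$a\ge50,\qquad\tfrac14\le4ua^2g.\tag{16}$$

We now bound $g$. The entries $(1,1)$ and $(1,2)$ of $C\circ Z=\Phi$ read

$$C_{11}Z_{11}+C_{12}Z_{12}=-b,\qquad C_{12}\operatorname{tr}Z+Z_{12}\operatorname{tr}C=2\Phi_{12}.\tag{17}$$

The off-diagonal entry of $C^2$ gives $C_{12}\operatorname{tr}C=Y_{12}\operatorname{tr}Y$. Thus $C_{12}=\tau\Phi_{12}$, where $\tau=\operatorname{tr}Y/\operatorname{tr}B$. Since $C+Y\succ0$, we have $\tau>-\frac12$ and $b<2C_{11}$. The first equation of (17) yields

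$$C_{11}g=-b^2-Z_{12}\Phi_{12}(C_{11}+\tau b),$$

so $Z_{12}<0<\Phi_{12}$. The second then yields $\tau\operatorname{tr}Z>2$. As $-4\le\operatorname{tr}Z\le2$ and $\tau>-\frac12$, this forces $\tau>1$. Therefore $\operatorname{tr}Y>\operatorname{tr}B\ge a-1$.

Subtracting the diagonal entries in Lemma 2(i) gives

$$A_{22}B_{22}-A_{11}b=\tfrac12(\Phi_{22}^2-b^2).$$

Since $B_{22}\ge1$ and $A_{11}=C_{11}$, we get $A_{22}\le C_{11}+\frac12$. Thus $\operatorname{tr}Y=\operatorname{tr}(A+\Phi)\le2C_{11}+2$. Together with $\operatorname{tr}Y\ge49$, this gives $\operatorname{tr}Y\le3C_{11}$, and hence

$$0<\theta:=C_{12}/C_{11}\le3/(a-1)\le4/a.$$

By (17), $Z_{11}\le\theta|Z_{12}|$. Using $\theta C_{12}\le C_{22}$, we obtain

$$|Z_{12}|\operatorname{tr}C\le C_{12}\operatorname{tr}Z\le C_{22}|Z_{12}|+C_{12}Z_{22}.$$

So $|Z_{12}|\le\theta Z_{22}\le8/a^2$ and $g\le(1+\theta)|Z_{12}|\le16/a^2$. Now (16) gives $\frac14\le64u\le0.16$, a contradiction. ∎

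We can now state the main result.

**Theorem 8.** *Let $p_j$ be admissible.*

(i) *For $n=1$, it is reliable.*

(ii) *For $n=2$, it is reliable if and only if $\lambda_j\to0$.*

(iii) *For $n\ge3$, it is reliable if and only if*

$$\frac{\lambda_j^2}{\mu_j+\nu_j}\to0.\tag{18}$$

*Under (18), for every $n$, subsequential limits of $\varepsilon_j$-stationary points with $\varepsilon_j=o(\lambda_j^3)$ also solve (1). If $p_j$ is not reliable, there is a monotone affine $F$ with $F(0)\succ0$ for which local minimizers of $H_{p_j}$ on $S_+$ converge along a subsequence to a nonsolution.*

*Proof of sufficiency.* Assume (18). By (4), $\lambda_j^2=o(1+\lambda_j)$, so $\lambda_j\to0$. Along a convergent subsequence of $\varepsilon_j$-stationary points, $\|C_j\|$ is bounded and $\ell_j=O(\lambda_j)$. Hence (14) holds eventually. Lemma 6 gives $\|\Phi_j\|=o(\lambda_j)$, and Lemma 3(iii) applies.

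If $n=1$, or if $n=2$ and $\lambda_j\to0$, Lemma 7 gives $\Phi_j=0$ eventually along a convergent subsequence of stationary points. Again Lemma 3(iii) applies. ∎

Necessity and the last assertion are proved in Section 4. We first draw the consequences for the algorithm.

**Theorem 9.** *Let $F$ be continuously differentiable near $S_+$ and monotone on $S_+$, and run Algorithm 1.*

(i) *If $\delta=0$, then either $\|X^k\|\to\infty$, or there are infinitely many stages and every accumulation point of their end points solves (1).*

(ii) *If $\delta>0$ initially, there are infinitely many outputs. They converge to the least-norm solution if (1) is solvable, and their norms tend to infinity otherwise.*

*Proof.* Part (i) follows from Lemma 4 and the sufficiency part of Theorem 8, with $\lambda_j=\mu_j$ and $\varepsilon_j=\mu_j^4$.

(ii) Every stage ends, so $\mu\to0$. Since

$$\Phi_p(0)=\mu\Bigl(F(0)-\sqrt{F(0)^2+2I}\Bigr),$$

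step (S4)(c) ensures that $\|\Phi_p(X^k)\|\le\kappa\mu$ throughout, for some constant $\kappa$.

Suppose $\delta$ is eventually constant. Apply (9) with $m=\mu\delta$ and $t=\kappa\mu$, and divide by $\mu$. This shows that the iterates are bounded. Hence $\ell=O(\mu)$, and Lemma 6 gives $\|\Phi\|=O(\mu^{4/3})$ at the end points. The test in (S4)(a) is then eventually passed, a contradiction. So there are infinitely many outputs, and $\delta\to0$. By Lemma 3(iii), every accumulation point of the outputs is a solution. This proves the claim for unsolvable problems.

Now let $X^*$ be a solution of least norm. Let $X$ be an output, and put $t=\|\Phi\|\le\mu\delta^2$ and $X'=X^*+tI$. Dividing (8) by $\mu\le\delta^2$ gives

$$\langle X-X',F(X)+\delta X\rangle\le O(\delta^2)(1+\|X\|).$$

By monotonicity, local Lipschitz continuity at $X^*$, and $\langle X-X^*,F(X^*)\rangle\ge0$,

$$\langle X-X',F(X)\rangle\ge\langle X-X',F(X')\rangle\ge-O(t)(1+\|X\|).$$

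Therefore $\langle X-X^*,X\rangle\le O(\delta)(1+\|X\|)$. The outputs are thus bounded, and each accumulation point $\bar X$ is a solution with $\|\bar X\|^2\le\langle\bar X,X^*\rangle$. It follows that $\|\bar X-X^*\|^2\le\|X^*\|^2-\|\bar X\|^2\le0$. ∎

For cocoercive maps, Lemma 5 also shows that a constant weight, chosen according to the problem, is enough.

**Corollary 10.** *Suppose that $\langle X-X',F(X)-F(X')\rangle\ge\beta\|F(X)-F(X')\|^2$ on $S_+$, with $\beta>0$. If $0<\lambda\le\beta$ and $\nu=0$, then for all $n$ and all $\mu>0$, every stationary point of $H_p$ is a zero of $\Phi_p$.*

*Proof.* We have $\langle\Delta,N\Delta\rangle\ge\|N\Delta\|^2$ for all $\Delta$. This says that $I-2N$ has operator norm at most one, so it also holds for $N^*$. By (13),

$$\langle G_1,G_2\rangle+\|N^*G_2\|^2\le\langle U,G_2\rangle\le\|N^*G_2\|^2.$$

Now (7) gives $Z=0$. ∎

## 4. Counterexamples

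Both constructions use a monotone affine map with $F(0)\succ0$. For such a map, $\langle X,F(X)\rangle\ge\langle X,F(0)\rangle>0$ on $S_+\setminus\{0\}$, so $0$ is the only solution. Both also use the following limit.

**Lemma 11.** *Let $Y_k,M_k$ be symmetric, with $Y_k^2+M_k\succeq0$ and $M_k\to M$.*

(i) *If all eigenvalues of $Y_k$ tend to $+\infty$, then $\sqrt{Y_k^2+M_k}-Y_k\to0$.*

(ii) *Suppose that one eigenvalue tends to $y\in\mathbb R$, with unit eigenvectors tending to $w$, and that the other eigenvalues tend to $+\infty$. Then*

$$\sqrt{Y_k^2+M_k}-Y_k\to\Bigl(\sqrt{y^2+w^TMw}-y\Bigr)ww^T.$$

*Proof.* Put $E_k=\sqrt{Y_k^2+M_k}-|Y_k|$. Operator monotonicity gives $\|E_k\|_2\le\|M_k\|_2^{1/2}$, so $2|Y_k|\circ E_k=M_k-E_k^2$ is bounded. In an eigenbasis of $Y_k$ with eigenvalues $y_1\le y_2\le\cdots$, its entries are $(|y_i|+|y_j|)(E_k)_{ij}$. Hence all entries of $E_k$ tend to zero, except possibly the $(1,1)$ entry in case (ii).

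In that case, the $(1,1)$ entry of $(|Y_k|+E_k)^2=Y_k^2+M_k$ shows that the nonnegative number $|y_1|+(E_k)_{11}$ tends to $\sqrt{y^2+w^TMw}$. ∎

### 4.1. Weights That Do Not Vanish

The next theorem applies to gradients of strongly convex quadratics, including ones with condition number arbitrarily close to one.

**Theorem 12.** *Let $n\ge2$ and $F(X)=TX+XT+K$, where $T,K\succ0$ and $T$ is not a multiple of $I$. There are $\varepsilon>0$ and a compact set $\mathcal C\subset S_+\setminus\{0\}$ such that $\mathcal C$ contains a local minimizer of $H_p$ on $S_+$ whenever $\max\{1/\lambda,\mu,\nu/\lambda\}\le\varepsilon$.*

*Proof.* For a unit vector $w$, we have $w^TF(X)w=w^TKw+\langle T_w,X\rangle$, where $T_w=Tww^T+ww^TT$. If $w$ is an eigenvector of $T$, then $T_w\succeq0$. Otherwise $T_w$ has exactly one negative eigenvalue $-\gamma_w$. Its unit eigenvector $z_w$ is proportional to $w-Tw/\|Tw\|$, so $w^Tz_w\ne0$.

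It follows that the closed set $\Sigma=\{X\succeq0:F(X)\not\succ0\}$ is nonempty. Let $\bar X$ be a point of least norm $d>0$ in $\Sigma$. Then $F(s\bar X)\succ0$ for $0\le s<1$. So $F(\bar X)$ is positive semidefinite and has a unit null vector $w$, which cannot be an eigenvector of $T$.

The point $\bar X$ also has least norm in the subset $\{X\succeq0:w^TF(X)w\le0\}$ of $\Sigma$. On $S_+$ we have $\langle T_w,X\rangle\ge-\gamma_w\|X\|$, with equality exactly on the ray through $z_wz_w^T$. Therefore

$$\bar X=d\,z_wz_w^T,\qquad a:=w^T\bar Xw>0.$$

In particular, $T\bar X+\bar XT$ has at most one negative eigenvalue. Since $K\succ0$, the zero eigenvalue of $F(\bar X)$ is simple.

Choose $y\in\mathbb R$ with $\sqrt{y^2+\|\bar Xw\|^2}-y=a$, and let $(1/\lambda,\mu,\nu/\lambda)\to0$. The smallest eigenvalue of $F(s\bar X)$ is positive for $0\le s<1$. It is negative for $s>1$, because $w^TF(s\bar X)w=(1-s)w^TKw$. By the intermediate value theorem, there are $s_p\to1$ such that the smallest eigenvalue of $Y_p(s_p\bar X)$ equals $y$. Its unit eigenvector can be chosen to tend to $w$, and the other eigenvalues tend to $+\infty$. Lemma 11(ii) gives

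$$H_p(s_p\bar X)\to\|\bar X-a\,ww^T\|^2=d^2-a^2.$$

Fix $d'>0$ with $d^2-a^2<d'^2<d^2$. On the compact set $\{X\succeq0:\|X\|=d'\}$, the matrix $F(X)$ is uniformly positive definite. By Lemma 11(i), $H_p\to d'^2$ uniformly there.

The map $Y_p$ is strongly monotone with modulus at least a fixed multiple of $\lambda$. By (9), the sets $\{X\succeq0:H_p(X)\le d^2\}$ therefore lie in one ball. For small $\varepsilon$, the minimum of $H_p$ over $\{X\succeq0:\|X\|\ge d'\}$ is thus attained in that ball, at a point with $\|X\|>d'$. This point is a local minimizer on $S_+$. ∎

### 4.2. Weights That Vanish Too Slowly

Let $n\ge3$, and let $w,u$ be the first two coordinate vectors of $\mathbb R^{n-1}$. Put

$$W=ww^T-2(wu^T+uw^T),\qquad P=I_{n-1}-ww^T.$$

For $q>0$, define

$$F_q\begin{pmatrix}x&v^T\\v&V\end{pmatrix}=\begin{pmatrix}q+\langle W,V\rangle&0\\0&5P+(1-x)W\end{pmatrix}.\tag{19}$$

The linear part of $F_q$ is skew-adjoint, so $F_q$ is monotone. Since $W+5P\succ0$, we have $F_q(0)\succ0$.

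**Theorem 13.** *Let $n\ge3$. There are $q,\varepsilon>0$ with the following property. If $F=F_q$ and $\max\{\lambda,\mu/\lambda^2,\nu/\lambda^2\}\le\varepsilon$, then $H_p$ has a local minimizer on $S_+$ of the form $\operatorname{diag}(1,0,\dots,0)+O(\lambda)$, uniformly in $\mu$ and $\nu$.*

*Proof. Step 1: coordinates.* For $s\in\mathbb R$, $\xi\in\mathbb R^{n-1}$ and a symmetric matrix $D$ of order $n-1$, let

$$X=R\hat XR^T,\qquad\hat X=\begin{pmatrix}1-\lambda s&0\\0&\lambda^2D\end{pmatrix},\qquad R=\exp\begin{pmatrix}0&-\lambda\xi^T\\\lambda\xi&0\end{pmatrix}.\tag{20}$$

By the inverse function theorem, $(1-\lambda s,\lambda\xi,\lambda^2D)$ are local coordinates on $S$ near $\operatorname{diag}(1,0,\dots,0)$. In these coordinates, $X\succeq0$ is equivalent to $D\succeq0$.

*Step 2: expansion of $H_p$.* Fix $q$, and let $(\lambda,\mu/\lambda^2,\nu/\lambda^2)\to0$. All estimates in this step are uniform for $(s,\xi,D)$ in a compact set with $D\succeq0$.

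The first column of $R$ is $(1-\frac12\lambda^2\|\xi\|^2,\lambda\xi)+O(\lambda^3)$. The diagonal blocks of $X$ are $1-\lambda s+O(\lambda^2)$ and $\lambda^2(D+\xi\xi^T)+O(\lambda^3)$. Put

$$\omega=\langle W,D\rangle+\xi^T(W+5P-qI)\xi,\qquad\eta=(5P-qI)\xi,\qquad y_0=\lambda q+\nu.$$

Substitution in (19) shows that $\hat Y=R^TY_p(X)R$ has the blocks

$$\hat Y_{11}=y_0+\lambda^3\omega+o(\lambda^3),\quad\hat Y_{21}=\lambda^2\eta+O(\lambda^3),\quad\hat Y_{22}=5\lambda P+\lambda^2sW+O(\lambda^3).$$

Define $\hat C=R^TCR$ and $\hat\Phi=R^T\Phi R$. We examine the blocks of $\hat C^2=\hat X^2+\hat Y^2+2\mu^2I$ in turn.

The off-diagonal block is

$$(\hat C_{11}I+\hat C_{22})\hat C_{21}=(\hat Y_{11}I+\hat Y_{22})\hat Y_{21}=O(\lambda^3).$$

Since $\hat C_{11}\ge1-\lambda s$ and $\hat C_{22}\succeq0$, we get $\hat C_{21}=O(\lambda^3)$. Hence

$$\hat\Phi_{21}=\lambda^2\eta+O(\lambda^3).\tag{21}$$

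The first diagonal block gives $\hat C_{11}^2=(1-\lambda s)^2+\hat Y_{11}^2+O(\lambda^4)$. Therefore

$$\hat\Phi_{11}=\hat Y_{11}-\frac{\hat Y_{11}^2}{2(1-\lambda s)}+O(\lambda^4)=\kappa+\lambda^3\bigl(\omega-\tfrac12q^2s\bigr)+o(\lambda^3),\tag{22}$$

where $\kappa=y_0-\frac12y_0^2=\lambda q+O(\lambda^2)$ does not depend on $(s,\xi,D)$.

The second diagonal block gives

$$(\lambda^{-2}\hat C_{22})^2=(\lambda^{-2}\hat Y_{22})^2+D^2+\eta\eta^T+o(1).$$

The smallest eigenvalue of $\lambda^{-2}\hat Y_{22}=5P/\lambda+sW+O(\lambda)$ is $s+o(1)$, with unit eigenvector $w+o(1)$. The other eigenvalues tend to $+\infty$. Lemma 11(ii), applied along arbitrary convergent sequences of $(s,\xi,D)$, gives the uniform estimate

$$\hat\Phi_{22}=\lambda^2(D-b\,ww^T)+o(\lambda^2),\qquad b=\sqrt{s^2+\|Dw\|^2+q^2(w^T\xi)^2}-s.\tag{23}$$

By (21)–(23), the function $\lambda^{-4}(H_p(X)-\kappa^2)$ converges uniformly to

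$$h_q(s,\xi,D)=2q\omega-q^3s+2\|\eta\|^2+\|D-b\,ww^T\|^2.\tag{24}$$

*Step 3: a minimizer of the limit.* As $q\to0$, uniformly on compact sets,

$$q^{-2}h_q(qs,\sqrt q\,\xi,qD)=h(s,\xi,D)+2q^{-1}\|(5P-qI)\xi\|^2+o(1),\tag{25}$$

where

$$h=2\langle W,D\rangle+2\xi^T(W+5P)\xi+\Bigl\|D-\bigl(\sqrt{s^2+\|Dw\|^2}-s\bigr)ww^T\Bigr\|^2.$$

Completing squares gives

$$\begin{aligned}h+3={}&2\xi^T(W+5P)\xi+2(w-u)^TD(w-u)+2(D_{12}-1)^2+(D_{22}-1)^2\\&+\sum_{\max\{i,j\}\ge3}D_{ij}^2+\Bigl(D_{11}+s-\sqrt{s^2+\|Dw\|^2}\Bigr)^2.\end{aligned}$$

For $D\succeq0$, every term is nonnegative. They all vanish at exactly one point,

$$z^*=\bigl(\tfrac12,\ 0,\ (w+u)(w+u)^T\bigr).$$

Let $\mathcal B$ and $\mathcal S$ be the intersections of $\{D\succeq0\}$ with the closed unit ball and the unit sphere around $z^*$. Then $h(z^*)<\min_{\mathcal S}h$. The middle term on the right of (25) is nonnegative and vanishes at $z^*$. We may therefore fix $q$ so small that the left side of (25) satisfies the same strict inequality.

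By Step 2, for small $\varepsilon$ this inequality also holds for $H_p$, evaluated through (20) at $(qs,\sqrt q\,\xi,qD)$. Its minimum over $\mathcal B$ is then attained off $\mathcal S$. By Step 1, the corresponding $X$ is a local minimizer on $S_+$ of the stated form. ∎

*Proof of necessity in Theorem 8.* Replacing $F$ by $tF$, with $t>0$, leaves the solution set unchanged. It has the same effect on $H_p$ as replacing $\lambda$ by $t\lambda$.

Suppose first that $n\ge2$ and $\lambda_j\not\to0$. Pass to a subsequence with $\inf\lambda_j>0$, and take the map of Theorem 12 multiplied by a sufficiently large fixed $t$. By (4), that theorem applies for all large $j$. It provides local minimizers with a nonzero accumulation point.

Suppose next that $n\ge3$, that $\lambda_j\to0$, and that (18) fails. Along a subsequence, $(\mu_j+\nu_j)/\lambda_j^2$ is bounded. For a sufficiently large fixed $t$, Theorem 13 applies to $(\mu_j,t\lambda_j,\nu_j)$ for all large $j$. So the map $tF_q$ has local minimizers converging to $\operatorname{diag}(1,0,\dots,0)$.

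In both cases, the only solution is $0$. ∎

## 5. Conclusion

We have determined, in every dimension, which admissible schedules make stationarity of the smoothed Fischer–Burmeister merit function over $S_+$ sufficient for all continuously differentiable monotone problems. For $n\ge3$, the squared weight must be negligible compared with the sum of the smoothing and regularization parameters. The unweighted choice fails for every $n\ge2$. The weight $\lambda=\mu$ always works and, combined with regularization, gives a convergent method with positive semidefinite iterates for every solvable problem.

The obstruction is noncommutative. The boundary term in (13) is nonpositive whenever $X$ commutes with $F(X)$, as it does for the test map $(X-I)^2$ of [1]. We have not studied the rate of convergence or the numerical performance of Algorithm 1.

## References

[1] Y. Ji, T. Wang, and Y. Li, "A continuous trust-region-type method for solving nonlinear semidefinite complementarity problem," *Abstract and Applied Analysis*, 2014.

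[2] C. Kanzow, "Some noninterior continuation methods for linear complementarity problems," *SIAM Journal on Matrix Analysis and Applications*, vol. 17, pp. 851–868, 1996.

[3] C. Geiger and C. Kanzow, "On the resolution of monotone complementarity problems," *Computational Optimization and Applications*, vol. 5, pp. 155–173, 1996.

[4] P. Tseng, "Merit functions for semi-definite complementarity problems," *Mathematical Programming*, vol. 83, pp. 159–185, 1998.

[5] S. Pan, Y.-L. Chang, and J.-S. Chen, "Stationary point conditions for the FB merit function associated with symmetric cones," *Operations Research Letters*, vol. 38, pp. 372–377, 2010.

[6] X. Chen and P. Tseng, "Non-interior continuation methods for solving semidefinite complementarity problems," *Mathematical Programming*, vol. 95, pp. 431–474, 2003.

[7] A. Fischer, "New constrained optimization reformulation of complementarity problems," *Journal of Optimization Theory and Applications*, vol. 97, pp. 105–117, 1998.

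[8] M. V. Solodov, "Stationary points of bound constrained minimization reformulations of complementarity problems," *Journal of Optimization Theory and Applications*, vol. 94, pp. 449–467, 1997.

[9] C. Kanzow, C. Nagel, H. Kato, and M. Fukushima, "Successive linearization methods for nonlinear semidefinite programs," *Computational Optimization and Applications*, vol. 31, pp. 251–273, 2005.

[10] F. Facchinei and C. Kanzow, "Beyond monotonicity in regularization methods for nonlinear complementarity problems," *SIAM Journal on Control and Optimization*, vol. 37, pp. 1150–1161, 1999.
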